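# Sharp Noise and Convergence Bounds for the Accelerating Tuner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case performance of the accelerating tuner of Pait and Atkinson for bounded deterministic regressors and white measurement noise. With two or more parameters, one matrix inequality on the gains is necessary and sufficient for the covariance to be bounded for every regressor. For scalar gains satisfying it, and persistently exciting regressors, we bound the covariance and the decay rate at every adaptation speed. Both bounds are sharp up to absolute constants when there are two or more parameters and the allowed peak regressor power is at least four times its least feasible value. In the limit of slow adaptation, at equal guaranteed decay rate, the best such gains give exactly half the worst-case covariance of the best constant-gain gradient tuner.

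## 1 Parameter Adjustment

A constant vector $p\in\mathbb R^n$ is to be estimated on line from the signal
$$y=x^\top p+w .$$
The regressor $x$ is deterministic, measurable and bounded, and $w$ is zero-mean white noise of intensity $\sigma^2$. Write $q=\hat p-p$ for the parameter error, with $q(0)$ deterministic, and $P(t)$ for the covariance of $q(t)$. If $\Phi$ is the state transition matrix of the error equation, its decay exponent is $\lambda(x)=-\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$.

For $r,T>0$ and $L\ge nr$, let $\mathcal X$ be the class of regressors with
$$|x(t)|^2\le L,\qquad \frac1T\int_t^{t+T}xx^\top\ge rI\qquad(t\ge0).$$
(No regressor qualifies if $L<nr$.) We measure steady-state and transient performance by
$$W=\sup_{x\in\mathcal X}\limsup_{t\to\infty}\|P(t)\|,\qquad \Lambda=\inf_{x\in\mathcal X}\lambda(x).$$

The baseline is the gradient, or velocity, tuner $\dot q=-Mx(x^\top q-w)$, with $M$ constant, symmetric and positive definite. Its covariance is
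$$P(t)=\tfrac{\sigma^2}{2}\bigl(M-\Phi(t,0)M\Phi^\top(t,0)\bigr),\tag{1}$$
so its steady-state error does not improve with stronger excitation.

Pait and Atkinson [1], expanding on [2], study a tuner that prescribes $\ddot q$ and has three gain matrices $M_1,M_2,M_3$. They give sufficient conditions for stability. For $M_i=m_iI$ and $\rho=4m_1^2m_2m_3>1$, they prove the steady-state bound
$$P\le\frac{\rho}{\rho-1}\cdot\frac{\sigma^2}{4m_2}\,I.\tag{2}$$
Replacing $xx^\top$ by an average $rI$, they obtain heuristically the value $\sigma^2/(4m_1m_3r)$. They also conjecture that their tuner reconciles speed and accuracy better than the velocity tuner does.

In §2 we find the exact stability condition for $n\ge2$, and replace (2) by the least upper bound $\sigma^2/(4m_2)$, with an extension to matrix gains. The main result occupies §§3–5. For all scalar gains with $\rho\ge1$, and for $n\ge2$ and $L\ge4nr$,
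$$W\asymp\frac{\sigma^2}{m_2+m_1m_3\,\chi r},\qquad \Lambda\asymp\frac{\chi r}{m_2+m_1m_3\,\chi r}.\tag{3}$$
Here $\chi\in(0,1)$ is the explicit factor in (11), and $\asymp$ means equality up to absolute constants. Thus the worst case is described by replacing $xx^\top$ with $\chi rI$, and $\chi$ tends to 1 in slow adaptation. In §6 we prove the conjecture for slow adaptation, with speed measured by $\Lambda$, and find the exact improvement that scalar gains allow. Related work is discussed in §7.

## 2 The Accelerating Algorithm

Let $M_1,M_2,M_3$ be symmetric and positive definite. The tuner of [1], started with $\dot q(0)=0$, has the error equation
$$\boxed{M_1^{-1}\ddot q+2M_2\dot q=u,\qquad z=q+2M_1M_3\dot q,\qquad u=x\varepsilon,\qquad \varepsilon=w-x^\top z.}\tag{4}$$
We call the first two equations the *linear part*. Along the linear part, the function $V=q^\top M_2q+q^\top M_1^{-1}\dot q+\dot q^\top M_3\dot q$ of [1] satisfies
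$$u^\top z=\dot V+\dot q^\top D\dot q,\qquad D=2(M_2M_1M_3+M_3M_1M_2)-M_1^{-1}.\tag{5}$$
Put $A=2M_1M_2$ and $\theta=q+A^{-1}\dot q$. Then
$$\dot q=A(\theta-q),\qquad V=\theta^\top M_2\theta+\dot q^\top N\dot q,\qquad N=M_3-\tfrac14M_1^{-1}M_2^{-1}M_1^{-1}.\tag{6}$$
The eigenvalues of $A$ are positive and $A^\top N+NA=D$, so $D\ge0$ implies $N\ge0$. The conditions assumed in [1] are $N>0$ and $D>0$; the first is therefore redundant.

Three standard devices will be used. For signals, $\|\cdot\|$ is the $\mathcal L^2$ norm on $[0,t]$ unless stated otherwise. "From rest" means $q(0)=\dot q(0)=0$.

**Matrix regressors.** We may replace $x$ by a matrix $X$, and $w$ by a vector of independent noises. Then $\Phi$ and $P$ depend only on $S=XX^\top$.

Any $T$-periodic $S\ge0$ with $\operatorname{tr}S\le L$ can be imitated by vector regressors. Divide the period into equal cells, and write the mean of $S$ over a cell as $\sum s_if_if_i^\top$ with $f_i$ orthonormal. Set $x=\sqrt Lf_i$ on a fraction $s_i/L$ of the cell, and $x=0$ on the remainder. As the cells shrink, $\int_0^t(xx^\top-S)\to0$ uniformly.

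The transition matrix and the state covariance obey linear differential equations whose coefficients are affine in $S$. Integration by parts and Gronwall's inequality show that they converge on bounded intervals. In particular the spectral radius of $\Phi(T,0)$ converges. Periodicity also gives $P(t+T)\ge P(t)$. Consequently, *a $T$-periodic $S\ge0$ with trace at most $L$ and mean at least $rI$ may be used as if it belonged to $\mathcal X$*, when bounding $W$ from below or $\Lambda$ from above.

**Variance as a gain.** From rest, $c^\top q(t)$ is a linear functional of $w$, and its variance is $\sigma^2$ times the squared $\mathcal L^2$ norm of the kernel. Hence
$$c^\top P(t)c=\sigma^2\max\{(c^\top q(t))^2:\ q\text{ from rest},\ w\text{ deterministic},\ \|w\|\le1\}.\tag{7}$$

**Test trajectories.** Take any solution of (4) with deterministic $w$. Subtract the solution of the linear part that has $u=0$ and the same initial state; that solution is bounded. The difference solves (4) from rest, with $w$ changed by a bounded function. By (7), as $t\to\infty$,
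$$\sigma|c^\top q(t)|\le(c^\top P(t)c)^{1/2}\bigl(\|w\|+O(\sqrt t)\bigr)+O(1).\tag{8}$$

**The case $D\ge0$.** If $w=0$, then $V$ is nonincreasing, and (6) shows that $\theta$, $q$ and $\dot q$ are bounded.

For deterministic $w$ we have $\dot V\le(w-x^\top z)x^\top z\le w^2/4$. From rest this gives $(c^\top\theta)^2\le\frac14c^\top M_2^{-1}c\,\|w\|^2$ throughout $[0,t]$. Let $c$ be an eigenvector of $A^\top=2M_2M_1$. By (6), $c^\top q$ is obtained from $c^\top\theta$ through a positive kernel of integral one, so it obeys the same bound. By (7),
$$c^\top P(t)c\le\tfrac{\sigma^2}4\,c^\top M_2^{-1}c.\tag{9}$$
We may take $c=M_2^{1/2}f_i$, where the $f_i$ form an orthonormal eigenbasis of $M_2^{1/2}M_1M_2^{1/2}$. Summing over $i$ gives $\operatorname{tr}M_2P(t)\le n\sigma^2/4$.

To see that these bounds are sharp, take $S=2\mu M_2$ with $\mu>0$ small, and $X=S^{1/2}$. For any $c$, the trajectory $q=e^{\mu t}M_2^{-1}c$ is produced by $w=S^{-1/2}(u+Sz)$, and $|w|^2=8\mu(1+O(\mu))e^{2\mu t}c^\top M_2^{-1}c$. Since $P(t)$ is nondecreasing for constant $S$, (8) gives $\lim P(t)\ge(1-O(\mu))\frac{\sigma^2}4M_2^{-1}$.

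**The case $D\not\ge0$, $n\ge2$.** Put $B=2M_1M_3$, $H=M_1^{-1}B^{-1}$ and $F=(2M_2-H)B^{-1}$. The matrix $H$ is symmetric and positive definite, and direct substitution gives
$$u=H\dot z+F(z-q),\qquad (B\xi)^\top F(B\xi)=\xi^\top D\xi .$$
So $\zeta^\top F\zeta<0$ at some pair of antipodal points of the connected ellipsoid $\zeta^\top H\zeta=1$. Choose a smooth curve on this ellipsoid, with $\zeta(s+1)=-\zeta(s)$, that spends most of its time near those points. Then $k=\zeta^\top F\zeta$ has negative mean, say $-2\mu$. For small $\delta>0$ define
$$z(t)=\zeta(t/\delta)\exp\Bigl(-\int_0^t\bigl(k(s/\delta)+\mu\bigr)ds\Bigr),\qquad q(t)=\int_0^\infty e^{-B^{-1}s}B^{-1}z(t-s)\,ds .$$
The exponential factor in $z$ equals $e^{\mu t}(1+O(\delta))$. The function $e^{-\mu t}z$ changes sign under a shift by $\delta$, so an integration by parts gives $q=O(\delta)e^{\mu t}$. Therefore
$$u^\top z=-(\mu+O(\delta))e^{2\mu t}<0 .$$
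The regressor $x=u/\sqrt{-u^\top z}$ is continuous and periodic, and $u=-xx^\top z$. Thus $q$ is an exponentially growing solution with $w=0$, and $P$ is unbounded by (8). We have proved the following.

**Theorem 1.** *If $D\ge0$, then for every regressor the noise-free solutions are bounded, $\operatorname{tr}M_2P(t)\le n\sigma^2/4$, and (9) holds for every eigenvector $c$ of $M_2M_1$. These covariance bounds are the least ones valid for all regressors and times. If $n\ge2$ and $D\not\ge0$, some continuous periodic regressor gives an exponentially growing noise-free solution and an unbounded covariance.*

For scalar gains, $D\ge0$ means $\rho\ge1$, and the least bound is $P(t)\le\sigma^2I/(4m_2)$. The factor $\rho/(\rho-1)$ in (2) has been removed.

## 3 Covariance Analysis

**Scalar gains.** From now on $M_i=m_iI$ and $\rho\ge1$, as in the covariance analysis of [1] but with $\rho=1$ allowed. Put
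$$\gamma=\frac1{2m_2},\qquad a=2m_1m_2,\qquad b=2m_1m_3,\qquad d=\frac{\rho-1}{m_1}.$$
Then $\rho=ab$, $m_1=\gamma a$, $D=dI$ and $d/b\le1/\gamma$. The numbers $\gamma$, $b$ and $\rho$ can be chosen independently. The linear part reads $\ddot q+a\dot q=\gamma au$, $z=q+b\dot q$, and from rest
$$\dot q=\frac{\gamma a}{s+a}\,u,\qquad \dot z=\gamma\rho\,\frac{s+1/b}{s+a}\,u,\qquad \dot q=\frac{s}{1+bs}\,z.\tag{10}$$
These three transfer functions have $\mathcal L^2$ gains $\gamma$, $\gamma\rho$ and $1/b$. Define
$$\nu=\gamma L\min\{\rho T,\,b+T\},\qquad \chi=\max\Bigl\{\frac1{(1+\nu)^2},\ \frac{d}{d+L(b+T)^2}\Bigr\}.\tag{11}$$
Note that $\gamma LT\le\nu$. Small $\nu$ corresponds to slow adaptation.

**Constant excitation.** When $S\equiv rI$, the modes decay at the rates $\ell(r)\le\ell'(r)$ that solve
$$s^2-(a+\gamma\rho r)s+\gamma ar=0 .$$
The left side is nonpositive at $s=1/b$ and at $s=\gamma r$. So the roots are real, and both of these points lie between them. With $\tau(r)=b+1/(\gamma r)=1/\ell+1/\ell'$, we get
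$$\ell(r)\le1/b\le\ell'(r),\qquad \ell(r)\le\min\{\gamma r,1/b\}\le2/\tau(r).\tag{12}$$
The steady-state variance of each coordinate is
$$v(r)=\frac{\sigma^2}{2(\gamma^{-1}+br)}=\frac{\sigma^2}{4(m_2+m_1m_3r)}.$$
The next lemma recovers this value from an inequality instead of an equation.

**Lemma.** *Let $|c|=1$, $r>0$ and $\beta=\gamma^{-1}+br$. Suppose a trajectory of the linear part from rest and a function $\varpi$ satisfy, on $[0,t]$,*
$$2g\,u^\top z+g(2-g)\,r(c^\top z)^2\le\varpi\qquad\text{for every }g\in[0,2].$$
*Then $2\beta(c^\top q(t))^2\le\int_0^t\varpi$.*

*Proof.* Let $q_*$ be the scalar solution on $(-\infty,t]$ of
$$\ddot q_*/m_1-\beta\dot q_*+rq_*=0,\qquad q_*(t)=1,\quad\dot q_*(t)=0 .$$
The ratio $h=\dot q_*/q_*$ obeys $\dot h=-(h-\ell)(h-\ell')$. It therefore decreases from $\ell$ at $-\infty$ to $0$ at $t$. Choose the time-varying multiplier
$$g=\frac{2\beta h}{r(1+bh)}.$$
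It is decreasing and vanishes at $t$. It lies in $[0,2]$ because $h\le\ell\le\gamma r$.

Consider scalar trajectories of the linear part that decay exponentially at $-\infty$, including those from rest extended by zero. By (5),
$$\int_{-\infty}^tg\,uz=\int_{-\infty}^t(-\dot gV+gd\dot q^2)\ge0.$$
Hence the quadratic form $Q(q)=\int_{-\infty}^t\bigl(2g\,uz+g(2-g)rz^2\bigr)$ is nonnegative.

Every scalar trajectory satisfies $u+rz=\ddot q/m_1+\beta\dot q+rq$. In particular $u_*+rz_*=2\beta\dot q_*=grz_*$. The bilinear form of $Q$ therefore satisfies
$$Q(q,q_*)=\int_{-\infty}^t gz_*(u+rz)=\frac{2\beta}r\int_{-\infty}^t\dot q_*\Bigl(\frac{\ddot q}{m_1}+\beta\dot q+rq\Bigr)=2\beta q(t).$$
The last step is integration by parts, using that $\dot q_*$ solves the same equation as $q_*$ and that $\ddot q_*(t)=-m_1r$. Thus $Q(q_*)=2\beta$, and the Cauchy–Schwarz inequality gives $2\beta q(t)^2\le Q(q)$.

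For a vector trajectory, integrate the hypothesis with this $g$ in an orthonormal basis containing $c$. The other coordinates contribute nonnegative amounts to $\int g\,u^\top z$ and can be dropped. ∎

**Excitation over windows.** Assume now that, for some unit vector $c$ and some $r>0$,
$$|x|^2\le L,\qquad \frac1T\int_Jxx^\top\ge r\,cc^\top\quad\text{for all intervals }J\subset[0,\infty)\text{ of length }T.\tag{13}$$
This forces $r\le L$. Setting $x(s)=x(s+T)$ on $[-T,0)$ extends (13) to intervals in $[-T,\infty)$.

Let $z_J$ be the mean of $z$ on $J$, and let $\omega_J=\|z-z_J\|_J$, the norm being taken on $J$. Poincaré's inequality, applied once to $z$ and once to the term $q$ in $z=q+b\dot q$, gives
$$\omega_J\le\min\{T\|\dot z\|_J,\ (b+T)\|\dot q\|_J\}.\tag{14}$$
Applying (13) to the constant vector $z_J$ and using the triangle inequality gives
$$\sqrt r\,\|c^\top z\|_J\le\|x^\top z\|_J+2\sqrt L\,\omega_J.\tag{15}$$
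For $x\in\mathcal X$, the same argument gives (15) with $z$ in place of $c^\top z$.

Take a solution from rest with $\|w\|\le1$, and extend $q,z,u,w,\varepsilon$ by zero to negative times. Since $w=\varepsilon+x^\top z$ and $\int_0^t\varepsilon\,x^\top z=\int_0^tu^\top z\ge0$, we have
$$\|\varepsilon\|\le1,\qquad\|x^\top z\|\le1,\qquad\|u\|\le\sqrt L.$$
Cover $[0,t]$ by adjacent windows, the last ending at $t$. By (10) and (14),
$$\Bigl(\sum_J\omega_J^2\Bigr)^{1/2}\le\frac\nu L\|u\|.\tag{16}$$
Summing (15) in the $\ell^2$ sense gives $\sqrt r\|c^\top z\|\le1+2\nu$. By (10), we then have two bounds:
$$\|c^\top\dot q\|\le\gamma\sqrt L,\qquad \|c^\top\dot q\|\le\frac{1+2\nu}{b\sqrt r}.\tag{17}$$

Let a bar denote the moving average over $J_s=[s-T,s]$. The linear part is time-invariant, so $(\bar q,\bar z,\bar u)$ is also a trajectory of it from rest. For real numbers $\varepsilon,\xi,g$,
$$(\varepsilon+\xi)^2-2g\varepsilon\xi-g(2-g)\xi^2=(\varepsilon+(1-g)\xi)^2\ge0.$$
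Put $\varepsilon=\varepsilon(s')$ and $\xi=x(s')^\top\bar z(s)$, and average over $s'\in J_s$. By (13), the averaged trajectory satisfies the hypothesis of the Lemma with
$$\varpi(s)=\frac1T\bigl\|w-x^\top(z-\bar z(s))\bigr\|_{J_s}^2 .$$
The triangle inequality and Fubini's theorem, with (10) and (14), give
$$\Bigl(\int_0^t\varpi\Bigr)^{1/2}\le\|w\|+\Bigl(\frac LT\int_0^t\omega_{J_s}^2\,ds\Bigr)^{1/2}\le1+\nu .$$
Hence $\sqrt{2\beta}\,|c^\top\bar q(t)|\le1+\nu$.

It remains to compare $q$ with its average. We have $q(t)-\bar q(t)=\int_{t-T}^t\frac{s-t+T}T\dot q(s)\,ds$. In $\beta\|c^\top\dot q\|^2$, bound the term containing $\gamma^{-1}$ by the square of the first estimate in (17), and the term containing $br$ by the product of the two. This gives
$$2\beta\bigl(c^\top(q(t)-\bar q(t))\bigr)^2\le\frac{2T}3\Bigl(\gamma L+\gamma\sqrt{Lr}\,(1+2\nu)\Bigr)\le\frac43\nu(1+\nu).$$
Adding the two contributions, $\sqrt{2\beta}\,|c^\top q(t)|\le(1+2\sqrt\nu)^2$. Together with (7) and Theorem 1, this proves the first inequality below.

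**Theorem 2.** *For scalar gains with $\rho\ge1$, every regressor satisfying (13), and every $t\ge0$,*
$$c^\top P(t)c\le\min\Bigl\{\frac{\sigma^2\gamma}2,\ (1+2\sqrt\nu)^4\,v(r)\Bigr\}\le26\,v(\chi r).$$

For the second inequality there are two cases. If $\chi=(1+\nu)^{-2}$, then $(1+2\sqrt\nu)^4\le25/\chi$, so the minimum is at most $\frac{\sigma^2}2\min\{\gamma,25/(b\chi r)\}\le26v(\chi r)$. Otherwise $b\chi r\le d/b\le1/\gamma$, so $\sigma^2\gamma/2\le2v(\chi r)$.

Only the direction $c$ needs to be excited. As $\nu\to0$, the bound tends to the exact constant-excitation value $v(r)$, which is smaller than the heuristic value of [1].

## 4 Convergence Analysis

Let $x\in\mathcal X$ and $w=0$, so that $u^\top z=-\varepsilon^2$. We derive one estimate that is useful for all gains and another that is exact in slow adaptation.

**A bound at every speed.** Fix $t_0\ge0$, let $V_0=V(t_0)$, and take norms on $[t_0,\infty)$. By (5),
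$$\|\varepsilon\|^2+d\|\dot q\|^2\le V_0 .$$
If $d>0$, summing (15) with the second bound in (14) gives
$$r\|z\|^2\le\bigl(1+4L(b+T)^2/d\bigr)V_0.\tag{18}$$

For a second bound, split $z$ into the response of the linear part to $u$ from rest at $t_0$, and its free response. The former obeys (16). The latter is a constant plus $(b-1/a)\dot q(t_0)e^{-a(t-t_0)}$. By (6), $(b-1/a)|\dot q(t_0)|^2\le2m_1V_0$, so the free response satisfies
$$\sum_J\omega_J^2\le\min\{1,a^2T^2\}\,\frac{(b-1/a)^2|\dot q(t_0)|^2}{2a}\le\gamma\min\{b,\rho T\}V_0\le\frac\nu LV_0 .$$
Hence $\sqrt r\|z\|\le(1+2\nu+2\sqrt\nu)\sqrt{V_0}\le3(1+\nu)\sqrt{V_0}$. Combining this with (18) yields $\chi r\|z\|^2\le9V_0$.

Substituting $\theta=z-(b-1/a)\dot q$ in (6) gives $V\le|z|^2/\gamma+bd|\dot q|^2$. Therefore
$$\int_{t_0}^\infty V\le KV(t_0)\quad\text{for all }t_0,\qquad K=9\tau(\chi r).$$
It follows that $\int_t^\infty V\le KV(0)e^{-t/K}$. Since $V$ is nonincreasing, $KV(t)\le\int_{t-K}^\infty V$ for $t\ge K$, and so $V(t)\le V(0)e^{1-t/K}$ for all $t\ge0$.

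Thus $\theta$ decays with exponent $1/(2K)$. So do $q$ and $\dot q$, because $\dot q=a(\theta-q)$ and $a\ge9/K$. If $\dot q(0)=0$, then $|\theta(t)|\le\sqrt e\,|q(0)|e^{-t/(2K)}$, and hence $|q(t)|\le3|q(0)|e^{-t/(2K)}$.

**A bound with the exact leading constant.** Let $0<r'\le r/(1+6\nu)^2$ and $0<\lambda<\ell(r')$. Put $\|f\|_\lambda^2=\int_0^{jT}e^{2\lambda t}|f|^2$, and let $O(1)$ denote terms bounded independently of the integer $j$. Extend $q$ to a trajectory of the linear part that is at rest before time $-1$.

By (12), $\lambda<1/b\le a$. On the line $\operatorname{Re}s=-\lambda$, the first two transfer functions in (10) are bounded by $\gamma a/(a-\lambda)$ and $\gamma\rho$. If $\rho\ge2$ then $a/(a-\lambda)\le2$, and if $\rho\le2$ then $\rho T\le2(b+T)$. In either case
$$\min\{T\|\dot z\|_\lambda,\ (b+T)\|\dot q\|_\lambda\}\le\frac{2\nu}L\|u\|_\lambda+O(1).$$
The weight $e^{\lambda t}$ varies by a factor $e^{\lambda T}$ on each window, so (14) and (15) give
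$$\sqrt r\,\|z\|_\lambda\le e^{\lambda T}(1+4\nu)\|\varepsilon\|_\lambda+O(1).\tag{19}$$

The transfer function from $u+r'z$ to $z$ is
$$\frac{\gamma\rho\,(s+1/b)}{(s+\ell(r'))(s+\ell'(r'))}.$$
By (12) it is a nonnegative combination of $1/(s+\ell(r'))$ and $1/(s+\ell'(r'))$. It therefore remains positive real after the shift $s\mapsto s-\lambda$. Hence $\int_{-1}^{jT}e^{2\lambda t}(u+r'z)^\top z\ge0$, which means
$$\|\varepsilon\|_\lambda^2\le r'\|z\|_\lambda^2+O(1).\tag{20}$$

Now $\lambda T\le\gamma r'T\le\nu/(1+6\nu)^2<1$. Using $e^y\le1+2y$ on $[0,1]$, we get $e^{\lambda T}(1+4\nu)<1+6\nu\le\sqrt{r/r'}$. So (19) and (20) bound $\|z\|_\lambda$ and $\|u\|_\lambda$ uniformly in $j$. The equations $b\dot q+q=z$ and $\ddot q+a\dot q=m_1u$ then give $q,\dot q=O(e^{-\lambda t})$.

The mean $Eq$ solves the noise-free equation, so we have proved the following.

**Theorem 3.** *For scalar gains with $\rho\ge1$ and every $x\in\mathcal X$,*
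$$|Eq(t)|\le3|q(0)|\exp\Bigl(-\frac t{18\,\tau(\chi r)}\Bigr),\qquad \lambda(x)\ge\frac1{18\,\tau(\chi r)}.$$
*Moreover, $\lambda(x)\ge\ell(r')$ whenever $0<r'\le r/(1+6\nu)^2$.*

## 5 Worst-Case Regressors

We now show that the bounds involving $\chi$ can be improved only by absolute constants. Such constants are denoted by $C$ and $C_0$. Assume $n\ge2$ and $L\ge4nr$.

The choice $S\equiv rI$ gives
$$W\ge v(r),\qquad \Lambda\le\ell(r).\tag{21}$$
By (12), this suffices when $\chi$ exceeds a fixed positive constant. For small $\chi$ we prescribe a trajectory first and then build a regressor that produces it.

**The trajectory.** Let $\varphi$ be the symmetric triangular wave of period $T$ and amplitude $\alpha=\pi\sqrt{2r/L}\le\pi/2$. Put
$$f=(\cos\varphi,\sin\varphi,0,\dots,0)^\top,\qquad f_\perp=(-\sin\varphi,\cos\varphi,0,\dots,0)^\top,$$
$$S_0=\tfrac L4f_\perp f_\perp^\top+r\operatorname{diag}(0,0,1,\dots,1).$$
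Over a period, $\sin\varphi\cos\varphi$ has mean zero and $\cos^2\varphi$ has mean at least $1/2\ge4r/L$. Concavity gives $\sin(\alpha y)\ge\frac{2\alpha}\pi\sin\frac{\pi y}2$ for $y\in[0,1]$, so $\sin^2\varphi$ has mean at least $2\alpha^2/\pi^2=4r/L$.

Thus $S_0$ has mean at least $rI$, its trace is at most $L/2$, and $S_0f=0$. It supplies all the required excitation without acting on a trajectory parallel to $f$.

For $|\mu|\le1/(2b)$ set
$$z=e^{\mu t}f,\qquad q(t)=\frac1b\int_0^\infty e^{-s/b}z(t-s)\,ds .$$
The linear part requires
$$u=\frac{\dot z}{\gamma\rho}+\frac d{b^2}(z-q)=e^{\mu t}(u_1f+u_2f_\perp).$$
With $\psi=\varphi(t-s)-\varphi(t)$, the periodic functions $u_1$ and $u_2$ are
$$u_1=\frac\mu\gamma\Bigl(\frac1\rho+\frac{1-1/\rho}{1+b\mu}\Bigr)+\Delta,\qquad \Delta=\frac d{b^3}\int_0^\infty e^{-(\mu+1/b)s}(1-\cos\psi)\,ds,$$
$$u_2=\frac{\dot\varphi}{\gamma\rho}-\frac d{b^3}\int_0^\infty e^{-(\mu+1/b)s}\sin\psi\,ds .$$
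The factor multiplying $\mu/\gamma$ lies in $[2/3,2]$. We also have $|\psi|\le4\alpha\min\{1,s/T\}$, and
$$\frac1b\int_0^\infty e^{-s/(2b)}\min\{1,s/T\}^i\,ds\le C\Bigl(\frac b{b+T}\Bigr)^i\qquad(i=1,2).$$
Using $d/b\le1/\gamma$, we obtain
$$0\le\Delta\le\frac{C\alpha^2d}{(b+T)^2},\qquad |u_2|\le C\alpha\Bigl(\frac1{\gamma\rho T}+\frac1{\gamma(b+T)}\Bigr)\le\frac{2C\alpha L}\nu .$$
If $\chi\le1/4$, then (11) gives $\nu^{-2}\le4\chi$ and $d/(L(b+T)^2)\le4\chi/3$. Hence, for some $C_0\ge1$,
$$0\le\Delta\le C_0\chi r,\qquad u_2^2\le C_0L\chi r.\tag{22}$$
We may assume from here on that $\chi\le1/(18C_0)$.

**Slow decay.** Take $\mu=-9C_0\gamma\chi r$. If $|\mu|>1/(2b)$, then (12) and (21) already give $\Lambda\le1/b<2|\mu|$.

Otherwise (22) gives $5C_0\chi r\le-u_1\le18C_0\chi r$. The periodic matrix $S_1=uu^\top/|u^\top z|$ then has trace
$$|u_1|+\frac{u_2^2}{|u_1|}\le r+\frac L5\le\frac L2 .$$
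So $S=S_0+S_1$ is admissible in the sense of §2, and $u=-Sz$. Our trajectory is therefore a noise-free solution, and $\Lambda\le|\mu|$. In both cases
$$\Lambda\le\min\{1/b,\ 18C_0\gamma\chi r\}\le36C_0/\tau(\chi r).$$

**Large variance.** Take instead $\mu=1/(2\tau(\chi r))$. Then $\mu/\gamma\le\chi r/2$, so (22) gives
$$0<u_1\le2C_0\chi r,\qquad u_1^2+u_2^2\le2C_0L\chi r.$$
Put $\varepsilon_1=2\sqrt{C_0\chi r}\,e^{\mu t}$ and $X=[\,u/\varepsilon_1\ \ S_0^{1/2}\,]$. The first column is periodic with squared norm at most $L/2$, so $XX^\top$ is admissible.

Our trajectory is produced by the noise vector whose first entry is $\varepsilon_1+u^\top z/\varepsilon_1$ and whose other entries vanish. This noise satisfies
$$\|w\|^2\le\frac{9C_0\chi r}{2\mu}\,e^{2\mu t}=9C_0(\gamma^{-1}+b\chi r)\,e^{2\mu t}.$$
The first coordinate of $e^{-\mu t}q$ is periodic. Its mean is the mean of $\cos\varphi$ divided by $1+b\mu$, which is at least $4/(3\pi)$. Applying (8) at times when this coordinate is at least its mean gives $W\ge v(\chi r)/C$.

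Combining these bounds with Theorems 2 and 3 gives the main result, which is (3).

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge2$, $r,T>0$, $L\ge4nr$ and all scalar gains with $\rho\ge1$,*
$$\frac{v(\chi r)}C\le W\le26\,v(\chi r),\qquad \frac1{18\,\tau(\chi r)}\le\Lambda\le\frac C{\tau(\chi r)}.$$

To see the effect of signal size, fix the gains, $T$ and the ratio $L/r\ge4n$, and let $r\to\infty$. Then
$$\chi r\to\frac rL\cdot\frac d{(b+T)^2}\le\frac1{\gamma b}.$$
So $W$ returns to the order of $\sigma^2\gamma$. The approximate analysis of [1] suggests that large signals drive the covariance to zero, and this fails in the worst case.

Large signals do reveal a different advantage. If $\rho>1$, the exponent $\Lambda$ stays bounded away from zero, without any normalization. If $\rho=1$, it falls like $1/r$. At $\rho=1$ we have $\dot z=\gamma u$, so $z$ is the error of the velocity tuner with $M=\gamma I$, and that tuner suffers the same collapse.

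## 6 Comparison with the Velocity Tuner

Prescribe an exponent $\lambda>0$ and require $\Lambda\ge\lambda$.

For the velocity tuner, the choice $S\equiv rI$ shows that $M\ge(\lambda/r)I$. By (1), its steady-state covariance is then at least $\sigma^2\lambda I/(2r)$ for every $x\in\mathcal X$.

For the accelerating tuner, put $\kappa=\frac12\bigl(1+\sqrt{1-1/\rho}\bigr)$, and evaluate $\ell,\ell'$ at $r$. Then
$$\frac{\ell\ell'}{(\ell+\ell')^2}=\frac{\gamma ar}{(a+\gamma\rho r)^2}\le\frac1{4\rho},$$
with equality exactly when $\gamma br=1$. Hence $\ell'/(\ell+\ell')\ge\kappa$, with equality in the same case. By (21),
$$W\ge v(r)=\frac{\sigma^2\ell}{2r}\cdot\frac{\ell'}{\ell+\ell'}\ge\kappa\,\frac{\sigma^2\lambda}{2r}.$$

To approach this value, suppose that $\eta=\rho\lambda LT/r\le1/48$, and choose
$$r'=\frac r{(1+48\eta)^2},\qquad b=\frac1{2\kappa\lambda},\qquad\gamma=\frac1{br'}.\tag{23}$$
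Then $\nu\le\gamma\rho LT\le8\eta$, so $r'\le r/(1+6\nu)^2$. Since $\gamma br'=1$, we have $\tau(r')=2b$ and $\ell(r')=1/(2\kappa b)=\lambda$. Theorem 3 gives $\Lambda\ge\lambda$. Theorem 2 applies with $v(r_c)=\sigma^2\kappa\lambda/(r'+r_c)$ in any direction excited at level $r_c$. This proves the following.

**Theorem 5.** *Let $L\ge nr$, $\rho\ge1$ and $\lambda>0$.*

1. *Every velocity tuner with $\Lambda\ge\lambda$, whatever its constant gain matrix, has steady-state covariance at least $\frac{\sigma^2\lambda}{2r}I$ for every $x\in\mathcal X$.*
2. *Every accelerating tuner with scalar gains, this value of $\rho$, and $\Lambda\ge\lambda$ has $W\ge\kappa\frac{\sigma^2\lambda}{2r}$.*
3. *If $\eta=\rho\lambda LT/r\le1/48$, the gains (23) give $\Lambda\ge\lambda$. For every $x\in\mathcal X$, every unit vector $c$ satisfying (13) at a level $r_c\ge r$, and every $t\ge0$,*
$$c^\top P(t)c\le\bigl(1+C\sqrt\eta\bigr)\,\frac{2\kappa r}{r+r_c}\cdot\frac{\sigma^2\lambda}{2r},$$
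*where $C$ is an absolute constant.*

The first bound is also attained as $\eta\to0$. Indeed, Theorem 3 with $\rho=1$ and small $b$ shows that the velocity tuner with $M=\gamma I$ has $\Lambda\ge\gamma r/(1+6\gamma LT)^2$. Taking $r_c=r$ in part 3, the ratio of the two optimal values of $W$ therefore tends to $\kappa$.

This ratio is below 1 for every $\rho\ge1$, and equals $1/2$ at $\rho=1$. In strongly excited directions the variance ratio is smaller still, of order $r/r_c$. The gains (23) do not depend on which directions these are.

## 7 Concluding Remarks

The tuner, the function $V$, the identity (5) and the conjecture treated in §6 come from [1], which builds on [2]. A discrete-time version appears in [3]. Positive-real adaptation laws go back at least to Landau [4], and energy bounds for the gradient algorithm are central to [5]. The loop shift behind (20) is that of the circle criterion. The integral inequality used in §4 is the one associated with Haraux and Komornik [6].

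The closest sharp result is due to Chitour, Mason and Prandi [7]. They find the order of the worst decay rate of the first-order gradient flow in fixed dimension, under two-sided integral bounds on the regressor. The idea of designing the regressor around a slowly decaying trajectory is theirs. Theorem 4 uses a pointwise upper bound on the regressor instead. It treats a second-order tuner and its covariance, with constants independent of the dimension.

For the related high-order tuners of [8], Le and Teel [9] prove exponential stability under persistent excitation, without sharp rates. Jin, Zheng and Guo [10] give tracking bounds for momentum LMS with stochastic regressors and small steps.

At $\rho=1$ the accelerating tuner is an exponential average of a gradient estimate. The benefit of such averaging goes back to Polyak and Juditsky [11], and Zhang et al. [12] showed, for a constant noisy quadratic model, that it lowers steady-state error at an unchanged rate. Theorem 5 gives the optimal factor for each $\rho$, uniformly over a class of time-varying deterministic regressors.

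The factor $\kappa$ depends on measuring speed by an exponent. For $S\equiv rI$, write $Eq(t)=\phi(t)q(0)$. For either tuner with scalar gains, the steady-state variance is $(\sigma^2/r)\int_0^\infty\dot\phi^2$. The Cauchy–Schwarz inequality gives $\int\phi^2\int\dot\phi^2\ge1/4$, with equality for the velocity tuner. So under isotropic excitation there is no improvement if speed is measured by integrated squared error.

Theorems 2–4 have not been extended here to general matrix gains. None of the covariance bounds covers regressors that depend on the noise, as they do in closed-loop adaptive control.

## References

[1] F. M. Pait and P. A. Atkinson. A tuner that accelerates parameters. arXiv:math/9903022, 1999.

[2] F. M. Pait. A tuner that accelerates parameters. *Systems & Control Letters* 35, 1998.

[3] M. Gerken, F. M. Pait and P. E. Jojoa. An adaptive filtering algorithm with parameter acceleration. *Proc. IEEE ICASSP*, 2000.

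[4] I. D. Landau. *Adaptive Control: The Model Reference Approach.* Marcel Dekker, 1979.

[5] B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing* 44, 1996.

[6] V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method.* Masson and Wiley, 1994.

[7] Y. Chitour, P. Mason and D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935, 2020.

[8] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, E. Lavretsky and T. E. Gibson. A class of high order tuners for adaptive systems. *IEEE Control Systems Letters* 5, 2021.

[9] J. H. Le and A. R. Teel. Concurrent learning in high-order tuners for parameter identification. arXiv:2204.01346, 2022.

[10] Y. Jin, X. Zheng and L. Guo. Momentum LMS theory beyond stationarity: stability, tracking, and regret. arXiv:2602.11995, 2026.

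[11] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control and Optimization* 30, 1992.

[12] G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. arXiv:1907.04164, 2019.
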